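\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Uniform Spectral Gap for Randomized Time Hamiltonian Monte Carlo on Bingham--von Mises--Fisher Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo with a randomized duration improves on the relaxation time of Langevin diffusion by a square root when the target is log-concave. The general estimates for other targets deteriorate with the most negative eigenvalue of the Hessian. Whalley, Paulin and Leimkuhler (arXiv:2206.04554) extended the method to manifolds and observed that, on concentrated Bingham--von Mises--Fisher distributions, its efficiency hardly depends on the mean duration. In this article we prove such a statement for the entire family. With exact dynamics and one additional sign update per iteration, the spectral gap is within an absolute constant of $\nu/(\nu+\lambda^2)$. Here $\lambda$ is the refreshment rate and $\nu$ is the corresponding Langevin gap, which we show is bounded below by an absolute constant. Every mean duration $\lambda^{-1}\geq1$ therefore gives an integrated autocorrelation bounded independently of the observable, the dimension and all parameters of the target. The square-root acceleration also holds throughout this non-convex family. We obtain the same conclusions for von Mises--Fisher distributions on tall Stiefel manifolds.
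\end{abstract}

\section{Introduction and Motivation}

Distributions on spheres and on sets of orthonormal frames occur throughout directional statistics and Bayesian matrix models, and they are the usual test problems for Hamiltonian Monte Carlo (HMC) on manifolds (\cite{BG}). The basic example is the Bingham--von Mises--Fisher (BVMF) distribution
\begin{equation}\label{bvmf}
\pi(dx)\propto\exp\{c^Tx+x^TAx\}\,dx,\qquad x\in S^{n-1}\subset\R^n .
\end{equation}
It can be arbitrarily ill-conditioned, its saddle points can be arbitrarily unstable, and it undergoes phase transitions in high dimension. Building on \cite{BS}, the paper \cite{WPL} introduced Randomized Time Riemannian Manifold HMC (RT-RMHMC), in which trajectories have exponentially distributed durations, and proved invariance and ergodicity. Its experiments on \eqref{bvmf} and on Stiefel manifolds show an integrated autocorrelation (IAC) that is nearly constant over a wide range of mean durations. Its authors expect this stability to matter most for ill-conditioned targets, and they ask for convergence rates and optimal parameters.

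Quantitative results are now available under curvature conditions. For log-concave targets on $\R^n$ with Poincar\'e constant $1/\nu$, randomized HMC relaxes in time $\nu^{-1/2}$ (\cite{LW}). There are counterparts in relative entropy (\cite{MW}, \cite{MSWW}) and with Metropolis adjustment (\cite{BR}). Uniform distributions on positively curved manifolds were treated in \cite{MS}. The result closest to ours is that of Eberle and L\"orler \cite{EL}. For $\pi\propto e^{-U}$ with $\Ric+\nabla^2U\geq-\kappa$, it gives a relaxation time of order $\nu^{-1/2}(1+\kappa/\nu)^{1/2}$. On the family \eqref{bvmf} the second factor is unbounded even when there is no metastability. For example, if $A=\mathrm{diag}(a,a,0)$, $c=0$ and $a\to\infty$, then $\nu$ stays of order one while $\kappa$ is of order $a$.

Little is known for general BVMF targets. The bounds of \cite{Ji} for the Metropolized geodesic walk are polynomial when $2(\lambda_{\max}(A)-\lambda_{\min}(A))+|c|<n-2$ and exponential otherwise. Langevin dynamics for spiked random $A$ is studied in \cite{GGY}. For $c=0$ there are efficient rejection samplers (\cite{GLLR}, \cite{Po}), and \cite{Po} leaves the case $c\neq0$ open.

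In this paper we determine, up to an absolute constant, the spectral gap of RT-RMHMC for every BVMF distribution and every mean duration. Since \eqref{bvmf} may have two well separated modes, we add a Gibbs update of one sign. When $c$ is orthogonal to a leading eigenvector of $A$, as in the experiments of \cite{WPL}, we also show that the unmodified algorithm has at most one slow mode. We are not aware of an earlier Markov chain for \eqref{bvmf} with a gap proved to be uniform in $n$, $A$ and $c$.

The proof rests on two new estimates: a dimension-free bound on $\nabla^2u$ in terms of the Langevin generator, which takes the place of a curvature lower bound, and a dimension-free Poincar\'e inequality on a hemisphere. Both exploit the fact that \eqref{bvmf} is a Gaussian conditioned on the sphere in a one-parameter family of ways. Each of these Gaussians expresses the negative curvature as a divergence on part of the sphere. The remainder is large only on layers from which the dynamics escapes correspondingly fast. The Gaussian representation itself is classical, and our parameter $b$ below is the saddlepoint of Kume and Wood \cite{KW}. Passing from an elliptic estimate to a kinetic one is the standard step in hypocoercivity (\cite{DMS}, \cite{LW}, \cite{EL}). We also use localization in the manner of Agmon \cite{Ag}, and the control of negative curvature as a quadratic form, which is familiar from work on Riesz transforms (\cite{CMO}).

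Section 2 defines the algorithm and states the main theorem. Section 3 derives it from the two estimates. Section 4 returns to the test examples of \cite{WPL}, including Stiefel manifolds, and Section 5 lists what remains open. The estimates are proved in the appendices.

\section{Algorithm}

Let $\M$ be a compact connected Riemannian manifold and let $\pi$ have density proportional to $e^{-U}$ with respect to the surface measure, with $U$ smooth. Let $\mu$ be the measure on $T\M$ under which $x\sim\pi$ and $v$ is standard Gaussian on $T_x\M$. An iteration of RT-RMHMC draws $v$, follows the flow of $H(x,v)=U(x)+\frac12|v|^2$ for an exponential time of rate $\lambda$, and returns the position. We denote its kernel by $K_\lambda$. The flow preserves $\mu$ and is inverted by $v\mapsto-v$, so $K_\lambda$ is reversible with respect to $\pi$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and set
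\[
\dv_\pi Y=\dv Y-\nabla U\cdot Y,\qquad Lu=\dv_\pi\nabla u .
\]
Thus $L$ is the Langevin generator and $\int f\dv_\pi Y\,d\pi=-\int\nabla f\cdot Y\,d\pi$. For a reversible kernel $P$ we define $\gap(P)=\inf\langle f,f-Pf\rangle/\Var_\pi f$. The letter $C$ and the constants in $O(\cdot)$ are always absolute, and may change from line to line.

For the target \eqref{bvmf} we use an orthonormal eigenbasis of the symmetric matrix $A$, with eigenvalues $a_1\geq\dots\geq a_n$ and with $c_1\geq0$. Up to an additive constant,
\[
U(x)=\tfrac12x^TBx-c^Tx,\qquad B=2(a_1I-A)\geq0,\qquad Be_1=0 .
\]
Call a function \emph{even} if it is invariant under $x_1\mapsto-x_1$. Let $S$ be the kernel which resamples the sign of $x_1$ from its conditional law. It is the orthogonal projection of $L^2(\pi)$ onto the even functions. Algorithm \ref{alg} computes the iterates of the reversible kernel $P_\lambda=SK_\lambda S$.

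\begin{algorithm}[H]
\begin{itemize}
\item Start from $x\in S^{n-1}$ and apply step 3 below.
\item for $k=1,2,\dots$ do
\begin{enumerate}
\item Draw $v\sim\mathcal N(0,I-xx^T)$ and a duration $T$, exponential with mean $1/\lambda$.
\item Replace $x$ by the position at time $T$ of the constrained Hamiltonian trajectory from $(x,v)$.
\item Replace $x_1$ by $-x_1$ with probability $(1+e^{2c_1x_1})^{-1}$.
\end{enumerate}
\end{itemize}
\caption{RT-RMHMC with a sign update}\label{alg}
\end{algorithm}

The Langevin gap to which $P_\lambda$ should be compared is
\[
\nu=\inf\{\|\nabla f\|^2/\Var_\pi f:\ f\text{ Lipschitz, even and non-constant}\}.
\]
We also define $b$ as the unique positive solution of
\begin{equation}\label{saddle}
\sum_{j=1}^n\left(\frac1{b+B_{jj}}+\frac{c_j^2}{(b+B_{jj})^2}\right)=1 .
\end{equation}
Since $B_{11}=0$ we have $b\geq1$. Our main result is as follows.

\begin{theorem}[Uniform spectral gap]\label{main}
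There is an absolute constant $C$ such that, for every $n\geq2$, every $A$ and $c$, and every $\lambda>0$,
\[
\frac1C\,\frac{\nu}{\nu+\lambda^2}\leq\gap(P_\lambda)\leq\frac{\nu}{\nu+\lambda^2},
\qquad\text{and}\qquad \nu\geq\frac bC\geq\frac1C .
\]
\end{theorem}

\begin{corollary}[Robustness]\label{robust}
If $\lambda\leq\sqrt b$, and in particular if $\lambda\leq1$, then every non-constant $f\in L^2(\pi)$ has IAC at most $C$ under $P_\lambda$. Moreover $\chi^2(\pi_0P_\lambda^k\,|\,\pi)\leq e^{-k/C}\chi^2(\pi_0\,|\,\pi)$ for every initial law $\pi_0$.
\end{corollary}
\begin{proof}
The operator $P_\lambda$ is nonnegative by Lemma \ref{form} below. By the spectral theorem, the IAC is at most $2/\gap(P_\lambda)$ and $\chi^2$ contracts by $(1-\gap(P_\lambda))^2$ per step.
\end{proof}

\begin{remark}
Measured in integration time, the relaxation time $(\lambda\gap(P_\lambda))^{-1}$ is of exact order $1/\lambda+\lambda/\nu$. The optimal rate is therefore of order $\sqrt\nu$. It gives relaxation in time $\nu^{-1/2}$, against $\nu^{-1}$ for Langevin diffusion, exactly as for a Gaussian target.
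\end{remark}

\section{Spectral Gap}

We first express the Dirichlet form $\E_\lambda(f)=\langle f,f-K_\lambda f\rangle$ through the Hamiltonian flow. This step is valid for any $\M$ and $U$.

\begin{lemma}[Dirichlet form]\label{form}
The operator $K_\lambda$ is nonnegative, and $\E_\lambda\geq\min\{1,\lambda_0^2/\lambda^2\}\,\E_{\lambda_0}$ for all $\lambda,\lambda_0>0$. For smooth $f$ and $u$ with $\|f\|=1$,
\begin{align}
\E_\lambda(f)&\leq\|\nabla f\|^2/(\lambda^2+\|\nabla f\|^2),\label{upper}\\
\langle f,Lu\rangle^2&\leq\E_\lambda(f)\left(\lambda^2\|\nabla u\|^2+\|Lu\|^2+2\|\nabla^2u\|^2\right),\label{dual}
\end{align}
where the Hessian is measured in the Frobenius norm.
\end{lemma}
\begin{proof}
The flow is a unitary group on $L^2(\mu)$, generated by the Hamiltonian vector field $X_H$. Let $\varrho_f$ be the spectral measure of $f$, regarded as a function on $T\M$. Averaging $\cos(sT)$ over $T$ gives
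\[
\E_\lambda(f)=\int\frac{s^2}{\lambda^2+s^2}\,\varrho_f(ds),
\]
which proves the first sentence. We have $X_Hu=v\cdot\nabla u$ and $X_H^2u=\nabla^2u(v,v)-\nabla U\cdot\nabla u$. Hence $\int s^2d\varrho_f=\|\nabla f\|^2$, and \eqref{upper} is Jensen's inequality. Given $x$, the variable $X_H^2u$ has mean $Lu$ and variance $2|\nabla^2u|^2$. So $\langle f,Lu\rangle=\int fX_H^2u\,d\mu$, and the bracket in \eqref{dual} equals $\int s^2(\lambda^2+s^2)\,d\varrho_u$. Now \eqref{dual} is the Cauchy--Schwarz inequality in the spectral representation.
\end{proof}

The next two propositions hold for every BVMF distribution.

\begin{proposition}[Hessian estimate]\label{hessian}
Every smooth $u$ satisfies $\|\nabla^2u\|^2\leq C(\|Lu\|^2+b^2\|u\|^2)$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:hessian}.
\end{proof}

\begin{proposition}[Poincar\'e inequality]\label{poincare}
We have $\nu\geq b/C$.
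\end{proposition}
\begin{proof}
Given in Appendix \ref{app:poincare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $K_\lambda\geq0$, the gap of $P_\lambda$ is the infimum of $\E_\lambda(f)$ over smooth even $f$ with mean zero and $\|f\|=1$. The upper bound follows from \eqref{upper}.

For the lower bound fix such an $f$, and put $u=(\nu-L)^{-1}f$ and $g=\nu u$. Then
\[
D:=-\langle f,Lu\rangle=\|f-g\|^2+\nu^{-1}\|\nabla g\|^2,\qquad
\|Lu\|^2+2\nu\|\nabla u\|^2+\nu^2\|u\|^2=1 .
\]
Propositions \ref{hessian} and \ref{poincare} give $\|\nabla^2u\|\leq C$, so $D^2\leq C\E_{\sqrt\nu}(f)$ by \eqref{dual}.

Let $g^+$ be the even function which equals $g$ on $\{x_1\geq0\}$. As $c_1\geq0$, the density at a point of this hemisphere is at least the density at its mirror image. Therefore $\|\nabla g^+\|^2\leq2\|\nabla g\|^2$. Comparing the two sides on each pair of mirror points, we also get $\|g-g^+\|^2\leq2\|g-Sg\|^2\leq2\|g-f\|^2$. Consequently
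\[
1=(\Var_\pi f)^{1/2}\leq\|f-g^+\|+(\Var_\pi g^+)^{1/2}\leq(1+\sqrt2)\|f-g\|+\sqrt{2/\nu}\,\|\nabla g\|\leq3\sqrt D .
\]
Thus $\E_{\sqrt\nu}(f)\geq1/C$, and Lemma \ref{form} extends the bound to every $\lambda$.
\end{proof}

\begin{corollary}[At most one slow mode]\label{onemode}
Suppose that $c_1=0$ and let $\gamma=\gap(P_\lambda)$. The unmodified kernel $K_\lambda$ preserves the even functions and has gap $\gamma$ on them. On all functions of mean zero, the spectral subspace of $I-K_\lambda$ for the interval $[0,\gamma/6]$ has dimension at most one.
\end{corollary}
\begin{proof}
The reflection now commutes with $K_\lambda$. This proves the first claim and shows that the spectral subspace consists of odd functions. Suppose it contains orthonormal $f_1,f_2$, and let $g_t=f_1\cos t+f_2\sin t$. The function $|g_t|$ is even, and $\E_\lambda(|g_t|)\leq\E_\lambda(g_t)\leq\gamma/6$. So $\Var_\pi|g_t|\leq1/6$, that is, $\int|g_t|\,d\pi\geq\sqrt{5/6}$. The mean of $|\cos|$ over a period is less than $0.64$. Averaging over $t$ gives $\sqrt{5/6}\leq0.64\int(f_1^2+f_2^2)^{1/2}d\pi\leq0.64\sqrt2$, which is false.
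\end{proof}

\section{Test Examples}

\subsection{Bingham--von Mises--Fisher distribution on $S^{n-1}$}

In both spherical examples of \cite{WPL}, the vector $c$ is orthogonal to the leading eigenvector of $A$, and the principal observable $-\log\pi$ is even. Corollary \ref{onemode} therefore applies without a sign update. It bounds the IAC of this observable by $C(1+\lambda^2/\nu)$, in agreement with the plateau reported there. The exceptional mode can occur: for $A=ae_1e_1^T$ and $c=0$, crossings between the neighbourhoods of $e_1$ and $-e_1$ become exponentially rare as $a\to\infty$.

\begin{remark}
No deterministic duration $T$ has a uniform gap. Take $n=2$, $A=0$ and $c=w^2e_1$, and let $w\to\infty$ with $\cos(wT)=1$. The dynamics is a pendulum. Its energy $E$ above the minimum has bounded moments, and its period is the harmonic one multiplied by $1+O(E/w^2)$. For bounded $E$, the displacement after time $T$ is thus of order $w^{-2}$, whereas $x_2$ has standard deviation of order $w^{-1}$. Since $w^2x_2^2\leq2E$, large energies are negligible, and the lag-one autocorrelation of $x_2$ tends to one.
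\end{remark}

\subsection{Von Mises--Fisher distribution on $\mathbb V_{n,p}$}

Let $\mathbb V_{n,p}=\{X\in\R^{n\times p}:X^TX=I\}$ carry the embedded metric, let $U(X)=-\tr(F^TX)$, and let $\nu$ now denote the full spectral gap of $-L$. The following theorem covers the example on $\mathbb V_{18,3}$ in \cite{WPL}. No additional update is needed.

\begin{theorem}[Stiefel manifolds]\label{stiefel}
If $n\geq3p$, then for every $F\in\R^{n\times p}$ and every $\lambda>0$,
\[
\frac{\nu}{5\nu+\lambda^2}\leq\gap(K_\lambda)\leq\frac{\nu}{\nu+\lambda^2},\qquad\text{and}\qquad\nu\geq\frac n6 .
\]
\end{theorem}
\begin{proof}
In Appendix \ref{app:stiefel} we show that every smooth $u$ satisfies
\begin{equation}\label{stiefelhess}
\|Lu\|^2\geq\tfrac12\|\nabla^2u\|^2+\tfrac n6\|\nabla u\|^2 .
\end{equation}
For an eigenfunction this gives $\nu\geq n/6$. For $f$ of mean zero and norm one, take $u=L^{-1}f$ in \eqref{dual}. The bracket is at most $\lambda^2/\nu+5$, which proves the lower bound. The upper bound is \eqref{upper}.
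\end{proof}

\section{Conclusion and Future Work}

We have shown that, once a single sign is resampled, RT-RMHMC has the same order of spectral gap on every BVMF distribution as on a Gaussian with the same Langevin gap. The dimension, the conditioning and the instability of the saddle points cause no further loss.

Our results concern the exact flow, and we have not evaluated the constant in Theorem \ref{main}. It remains to find the largest stepsize for which the Metropolized RATTLE scheme of \cite{WPL} retains this gap. It also remains to treat nearly square Stiefel manifolds and quadratic potentials on them, where the scalar equation \eqref{saddle} would have to be replaced by a matrix equation.

\appendix

\section{Vector Fields from Conditioned Gaussians}\label{app:fields}

In Appendices \ref{app:fields}--\ref{app:poincare} the target is \eqref{bvmf}. Set
\[
\zeta=n-1+c^Tx-x^TBx,\qquad \ell^2=\frac1b+\frac{c_1^2}{b^2}.
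\]
For a tangent vector $w$ we have $(\Ric+\nabla^2U)(w,w)=w^TBw+(\zeta-1)|w|^2$. Together with $Be_1=0$ this gives
\begin{equation}\label{geom}
\Ric+\nabla^2U\geq\zeta-1,\qquad Lx_1=c_1-\zeta x_1,\qquad|\nabla x_1|^2=1-x_1^2 .
\end{equation}
We will use the integrated Bochner formula (see \cite[Lemma 1]{EL})
\begin{equation}\label{bochner}
\|Lu\|^2=\|\nabla^2u\|^2+\int(\Ric+\nabla^2U)(\nabla u,\nabla u)\,d\pi .
\end{equation}
Integrating $h^2\dv_\pi Z$ by parts shows that
\begin{equation}\label{cheeger}
|Z|\leq a\ \text{ and }\ \dv_\pi Z\geq d>0\ \text{ on the support of }h\quad\Longrightarrow\quad\|\nabla h\|\geq\frac d{2a}\|h\| .
\end{equation}

For $\beta>0$ let $\Sigma=(B+\beta I)^{-1}$ and $m=\Sigma c$, so that $\pi$ is $\mathcal N(m,\Sigma)$ conditioned on the sphere. Define the numbers
\[
\tau=1-\tr\Sigma-|m|^2,\qquad M=m^T\Sigma m,
\]
and the functions and tangent vector field
\[
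q=x^T\Sigma(x+m),\qquad\sigma=x^T\Sigma x+M,\qquad Y=\Sigma(x+m)-qx .
\]
As a function of $\beta$, $\tau$ is increasing and concave, with $\tau'=\tr\Sigma^2+2M$ and $\tau(b)=0$. On the sphere we have $\dv Y=\tr\Sigma-x^T\Sigma x-(n-1)q$ and
\[
(c-Bx)^T\Sigma(x+m)=(m-x)^T(x+m)+\beta q=|m|^2-1+\beta q .
\]
This yields the identity on which the argument is based:
\begin{equation}\label{key}
\dv_\pi Y=\beta q-\tau-x^T\Sigma x-\zeta q .
\end{equation}
The gradient $\nabla q$ is the tangential part of $\Sigma(2x+m)$, and $\partial_\beta q=-x^T\Sigma^2(x+2m)$. Since $\Sigma\leq\beta^{-1}I$ and $\Sigma_{11}=\beta^{-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bounds}
|Y|^2\leq\frac{2\sigma}\beta,\quad|\nabla q|^2\leq\frac{5\sigma}\beta,\quad|\partial_\beta q|\leq\frac{2\sigma}\beta,\quad x_1^2\leq\beta\sigma,\quad|q|\leq2\sigma,\quad\sigma\leq2q+2M .
\end{equation}

\begin{lemma}[One scale]\label{onescale}
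Let $\beta\geq2b$ and $\xi_\beta=\beta q/\tau$. Then $1\leq1/\tau\leq2b$ and $c_1^2/\tau\leq2b^2$. Where $\xi_\beta\leq1$ we have
\[
|\nabla\xi_\beta|^2\leq20/\tau,\qquad|\beta\,\partial_\beta\xi_\beta|\leq9,\qquad x_1^2\leq4\tau .
\]
Where $\xi_\beta\geq1/8$, the field $V_\beta=Y/q$ and the function $\omega_\beta=\beta(1/\xi_\beta-1)$ satisfy
\[
|V_\beta|^2\leq C/\tau,\qquad-\zeta=\dv_\pi V_\beta+\omega_\beta+O(1/\tau).
\]
\end{lemma}
\begin{proof}
Every coordinate makes a nonnegative contribution to $\tau(\beta)-\tau(b)$, and the first contributes at least $\ell^2/2$. So $\ell^2/2\leq\tau\leq1$. By concavity $\tau\geq(\beta-b)\tau'\geq\beta\tau'/2\geq\beta M$. The last inequality of \eqref{bounds} then gives
\[
0\leq\sigma\leq2(1+\xi_\beta)\tau/\beta .
\]
The bounds on $\nabla\xi_\beta$, $x_1$ and $V_\beta$ follow from \eqref{bounds}. So does the bound on
$\beta\,\partial_\beta\xi_\beta=\xi_\beta(1-\beta\tau'/\tau)+\beta^2\partial_\beta q/\tau$, because $0\leq\beta\tau'/\tau\leq2$. Finally, by \eqref{key},
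\[
\dv_\pi V_\beta=-\omega_\beta-\zeta-\frac{x^T\Sigma x}{q}-\frac{Y\cdot\nabla q}{q^2},
\]
and the last two terms are $O(1)$ and $O(1/\tau)$ when $\xi_\beta\geq1/8$.
\end{proof}

\begin{lemma}[Unstable layers]\label{layers}
There is an absolute constant $\Lambda\geq2$ with the following property. If $\beta\geq\Lambda b$ and $h$ is supported in $\{1/8<\xi_\beta<3/4\}$, then $\beta\|h\|^2\leq C\|\nabla h\|^2$.
\end{lemma}
\begin{proof}
On this set $\beta/3\leq\omega_\beta\leq7\beta$ and $|\nabla\omega_\beta|\leq C\beta/\sqrt\tau$. Put $Z=\nabla x_1-x_1V_\beta$ and $D=c_1+\omega_\beta x_1$. By \eqref{geom} and Lemma \ref{onescale} the terms containing $\zeta$ cancel in $\dv_\pi Z$, and
\[
|Z|\leq C,\qquad\dv_\pi Z=D+O(\sqrt b).
\]
Using $\beta|x_1|\leq3(|D|+c_1)$, we also obtain
\begin{align*}
Z\cdot\nabla D&=\omega_\beta\,(1-x_1^2-x_1V_\beta\cdot\nabla x_1)+x_1Z\cdot\nabla\omega_\beta\\
&\geq\beta/3-C\beta|x_1|/\sqrt\tau\ \geq\ \beta/3-C\sqrt b\,|D|-Cb .
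\end{align*}
Let $t=D/\sqrt\beta$ and $g=t(1+t^2)^{-1/2}$. Then $|gZ|\leq C$ and
\[
\dv_\pi(gZ)\geq\sqrt\beta\,\frac{t^2(1+t^2)+1/3}{(1+t^2)^{3/2}}-C\sqrt b\geq\frac{\sqrt\beta}3-C\sqrt b .
\]
For large $\Lambda$ this is at least $\sqrt\beta/4$, and \eqref{cheeger} applies.
\end{proof}

Put $\beta_k=\Lambda b\,e^{k/54}$ for $k\geq0$, abbreviate the subscript $\beta_k$ to $k$, and let $E_k=\{1/4\leq\xi_k\leq1/2\}$. As $\beta\to\infty$ we have $\xi_\beta\to1$ uniformly on the sphere, so $E_k$ is empty for large $k$.

\begin{lemma}[Decomposition of the curvature]\label{decomp}
If the absolute constant $\Lambda$ is large enough, there are a smooth vector field $V$ and a function $\omega$ on the sphere such that
\[
-\zeta=\dv_\pi V+\omega,\qquad|V|^2\leq Cb,\qquad-Cb\leq\omega\leq Cb+4\sum_{k\geq1}\beta_k\mathbf 1_{E_k}.
\]
\end{lemma}
\begin{proof}
Choose a smooth $\eta:\R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/3,\infty)$. Let $\eta_k=\eta(\xi_k)$, so that $|\nabla\eta_k|\leq C\sqrt b$, and set
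\[
\phi_k=\eta_k\prod_{j<k}(1-\eta_j).
\]
This is a finite partition of unity, and $\xi_k\geq1/4$ on the support of $\phi_k$. If $k\geq1$, then also $\xi_{k-1}\leq1/3$ there. Lemma \ref{onescale} gives $\xi_k\leq1/3+9/54=1/2$, so the support lies in $E_k$.

Regarding the $\phi_k$ as polynomials in the $\eta_j$, we have
$\sum_k|\partial\phi_k/\partial\eta_j|\leq2\prod_{i<j}(1-\eta_i)=2\sum_{k\geq j}\phi_k$. It follows that
\[
\sum_k|\nabla\phi_k|\leq C\sqrt b\sum_k(k+1)\phi_k .
\]
Let $V=\sum_k\phi_kV_k$ and $\omega=-\zeta-\dv_\pi V$. By Lemma \ref{onescale}, $|V|^2\leq Cb$ and
\[
\omega=\sum_k\phi_k\big(\omega_k+O((k+1)b)\big),
\]
with a constant independent of $\Lambda$. Since $(k+1)b\leq54\beta_k/\Lambda$, the error is at most $\beta_k$ in absolute value when $\Lambda$ is large. It remains to note that $|\omega_0|\leq3\beta_0$ on the support of $\phi_0$, and that $\beta_k\leq\omega_k\leq3\beta_k$ on $E_k$.
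\end{proof}

\begin{lemma}[Restoring field]\label{restoring}
There is a smooth vector field $W$ on the sphere with $|W|\leq C/b$ and $\dv_\pi W=x_1+O(\ell)$.
\end{lemma}
\begin{proof}
Take $\beta=b/2$ and $t_j=\beta\Sigma_{jj}\in(0,1]$. Doubling $\beta$ divides $\Sigma_{jj}$ and $m_j$ by $1+t_j$. Since $\tau(2\beta)=0$ and $1-(1+t)^{-2}\geq3t/4$ on $[0,1]$, we get $-\tau\geq1/b+3\beta M/4$. By \eqref{bounds},
\[
N:=\beta q-\tau\geq1/b+\beta\sigma/4 .
\]
Hence $|q|+\sigma\leq CN/b$, $\ |Y|+|\nabla q|\leq C\sqrt N/b$ and $|x_1|+|\nabla N|\leq C\sqrt N$. The field $Z=x_1Y-q\nabla x_1$ therefore satisfies $|Z|\leq CN/b$. By \eqref{geom} and \eqref{key},
\[
\dv_\pi Z=x_1N-c_1q-x_1\,x^T\Sigma x+(Y-\nabla q)\cdot\nabla x_1 .
\]
For $W=Z/N$ we conclude that $|\dv_\pi W-x_1|\leq C(c_1+1+N^{-1/2})/b\leq C\ell$.
\end{proof}

\section{Proof of the Hessian Estimate}\label{app:hessian}

\begin{proof}[Proof of Proposition \ref{hessian}]
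Write $R=\|Lu\|^2+b^2\|u\|^2$, and note that $b\|\nabla u\|^2\leq b\|u\|\|Lu\|\leq R$. By \eqref{geom}, \eqref{bochner} and Lemma \ref{decomp},
\[
\|\nabla^2u\|^2\leq\|Lu\|^2+\int(\omega+1)|\nabla u|^2\,d\pi-2\int\nabla^2u(V,\nabla u)\,d\pi .
\]
The last term is at most $\frac12\|\nabla^2u\|^2+Cb\|\nabla u\|^2$. It thus suffices to prove
\begin{equation}\label{rellich}
\sum_k\beta_k\int_{E_k}|\nabla u|^2\,d\pi\leq CR .
\end{equation}

Fix smooth $\theta_0,\theta_1,\theta_2:\R\to[0,1]$ supported in $(1/8,3/4)$, and let $\theta_3\equiv1$. We require $\theta_0=1$ on $[1/4,1/2]$ and $\theta_{i+1}=1$ on the support of $\theta_i$. The functions $\chi_{k,i}=\theta_i(\xi_k)$ satisfy $|\nabla\chi_{k,i}|^2\leq Cb\,\chi_{k,i+1}^2$ for $i\leq2$, by Lemma \ref{onescale}. The identity $\|\nabla(\chi u)\|^2=-\langle\chi^2u,Lu\rangle+\|u\nabla\chi\|^2$ and Lemma \ref{layers} give
\begin{equation}\label{ims}
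C^{-1}\beta_k\|\chi_{k,i}u\|^2\leq\|\nabla(\chi_{k,i}u)\|^2\leq-\langle\chi_{k,i}^2u,Lu\rangle+Cb\|\chi_{k,i+1}u\|^2 .
\end{equation}
By Young's inequality, $\beta_k^2\|\chi_{k,i}u\|^2\leq C\|Lu\|^2+Cb\beta_k\|\chi_{k,i+1}u\|^2$. Using this with $i=2$ and then with $i=1$, we obtain
\begin{equation}\label{agmon}
\beta_k^2\|\chi_{k,1}u\|^2\leq CR .
\end{equation}

Consider the finite sums $J=\sum_k\beta_k\|\nabla(\chi_{k,0}u)\|^2$ and $\Omega=\sum_k\beta_k\chi_{k,0}^2$. As the $\beta_k$ grow geometrically,
\[
\Omega^2\leq2\sum_k\beta_k\chi_{k,0}^2\sum_{j\leq k}\beta_j\leq C\sum_k\beta_k^2\chi_{k,0}^2 .
\]
The first inequality of \eqref{ims} then gives $\|\Omega u\|^2\leq CJ$. Multiply the second by $\beta_k$, sum over $k$ with $i=0$, and use \eqref{agmon}:
\[
J\leq\|\Omega u\|\|Lu\|+CR\sum_k\frac b{\beta_k}\leq C\sqrt{JR}+CR .
\]
So $J\leq CR$. Since $\nabla(\chi_{k,0}u)=\nabla u$ on $E_k$, this proves \eqref{rellich}.
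\end{proof}

\section{Proof of the Poincar\'e Inequality}\label{app:poincare}

We work on the hemisphere $\M_+=\{x_1>0\}$. We first prove the inequality with a weight that vanishes at the equator, and then remove the weight. Let $\rho=\Lambda'\ell$, where $\Lambda'\geq2$ is a large absolute constant, and let $\chi=(x_1^2/(x_1^2+\rho^2))^7$.

\begin{lemma}[Away from the equator]\label{bulk}
For every Lipschitz $f$ there is a constant $\bar f$ such that
\[
\int_{\M_+}(f-\bar f)^2\chi\,d\pi\leq\frac Cb\int_{\M_+}|\nabla f|^2\,d\pi .
\]
\end{lemma}
\begin{proof}
Let $\psi(x_1)=\log\chi+\log\cosh(c_1x_1)$, and let $\tilde\pi=e^{\psi(x_1)-c_1x_1}\pi$ on $\M_+$. Then $\frac12\chi\pi\leq\tilde\pi\leq\pi$. It suffices to show that the Langevin generator $\tilde L$ of $\tilde\pi$ has gap at least $b/C$. In this proof all norms and integrals refer to $\tilde\pi$.

The measure $\tilde\pi$ is the image of a smooth positive density on the unit sphere of $\R^{15}\times\R^{n-1}$ under $(z,x')\mapsto(|z|,x')$. Its gap is therefore attained by an eigenfunction $u$ which is smooth on that sphere and invariant under rotations of $z$. In particular $u$ is smooth up to the equator. The density of $\tilde\pi$ vanishes there to order $14$, so the integrations by parts below produce no boundary terms.

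The function $\log\chi$ is concave in $x_1$. With $t=c_1x_1$ we have
\[
x_1\psi'=\frac{14\rho^2}{x_1^2+\rho^2}+t\tanh t,\qquad\psi''\leq\frac{c_1^2}{\cosh^2t}\leq\frac1{x_1^2}.
\]
Put $\tilde\zeta=\zeta+x_1\psi'-c_1x_1$. As in \eqref{geom}, the curvature term in \eqref{bochner} for $\tilde\pi$ is at least $\tilde\zeta-1-x_1^{-2}$, and $\tilde Lx_1=\psi'-\tilde\zeta x_1$. The latter can be written as
\[
\tilde\zeta-1=\frac{x_1\psi'-1}{x_1^2}-\dv_{\tilde\pi}\frac{\nabla x_1}{x_1}.
\]
Let $h=|\nabla u|$, so that $|\nabla h|\leq|\nabla^2u|$. Integrate the divergence by parts and use $2h|\nabla h|/x_1\leq\frac12|\nabla h|^2+2h^2/x_1^2$. This gives
\begin{equation}\label{schr}
\|\tilde Lu\|^2\geq\tfrac12\|\nabla h\|^2+\int\frac{x_1\psi'-4}{x_1^2}\,h^2 .
\end{equation}

On $\{x_1\geq\rho/2\}$ we have $|\psi'-c_1|\leq28/\rho+c_1\leq Cb\ell$. Lemma \ref{restoring} then gives $\dv_{\tilde\pi}W\geq\rho/2-C\ell\geq\rho/4$ there, provided $\Lambda'$ is large. Let $\theta(x_1)$ increase linearly from $0$ at $\rho/2$ to $1$ at $\rho$, and be constant on either side. Since $b^2\rho^2\geq\Lambda'^2b$, the implication \eqref{cheeger} for $\tilde\pi$ shows that, for large $\Lambda'$,
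\[
8b\int_{x_1>\rho}h^2\leq\|\nabla(\theta h)\|^2\leq2\|\nabla h\|^2+\frac8{\rho^2}\int_{x_1\leq\rho}h^2 .
\]
Substituting in \eqref{schr}, we find
\[
\|\tilde Lu\|^2\geq\int_{x_1\leq\rho}\frac{1+t\tanh t}{x_1^2}\,h^2+\left(2b-\frac4{\rho^2}\right)\int_{x_1>\rho}h^2 .
\]
The second coefficient is at least $b$. As $1+t\tanh t\geq\max\{1,t\}$, the first is at least $\max\{\rho^{-2},c_1/\rho\}$. This is at least $b/C$, as one sees by treating $c_1^2\leq b$ and $c_1^2>b$ separately. Hence $\|\tilde Lu\|^2\geq(b/C)\|\nabla u\|^2$, which is the required bound on the eigenvalue.
\end{proof}

\begin{lemma}[Near the equator]\label{slab}
Every Lipschitz $f$ satisfies
\[
\int_{\M_+}f^2\,d\pi\leq C\int_{\M_+}f^2\chi\,d\pi+\frac Cb\int_{\M_+}|\nabla f|^2\,d\pi .
\]
\end{lemma}
\begin{proof}
Put $t=c_1x_1$ and $s=\sqrt b\,x_1\geq x_1$, and let $\delta\in(0,1)$. On $\{0\leq x_1\leq2\delta\ell\}$ we have $s^2\leq2\delta(s+t)$, and so $s^2\leq4\delta(1+t)$. With $V$ and $\omega$ from Lemma \ref{decomp}, let
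\[
Z=\frac{x_1}{1+t}\,(\nabla x_1-x_1V).
\]
On the same set $|Z|\leq C(s+s^2)/(\sqrt b\,(1+t))\leq C/\sqrt b$. Using \eqref{geom} and $\omega\geq-Cb$,
\begin{align*}
\dv_\pi Z&=\frac{1-x_1^2-x_1V\cdot\nabla x_1}{(1+t)^2}+\frac{t+\omega x_1^2-x_1V\cdot\nabla x_1}{1+t}\\
&\geq\frac1{(1+t)^2}+\frac t{1+t}-C\,\frac{s+s^2}{1+t}\ \geq\ \frac34-C\sqrt\delta .
\end{align*}
Fix $\delta$ so that this is at least $1/2$. Let $\theta(x_1)$ decrease linearly from $1$ at $\delta\ell$ to $0$ at $2\delta\ell$, and be constant on either side. Then $|\theta'|\leq C\sqrt b$. The field $\theta Z$ vanishes on the equator. Its weighted divergence is at least $1/2$ on $\{x_1\leq\delta\ell\}$ and at least $-C$ on the rest of $\M_+$, where $\chi\geq1/C$. Integration by parts against $f^2$ gives
\[
\int_{\M_+}f^2\,d\pi\leq C\int_{\M_+}f^2\chi\,d\pi+\frac C{\sqrt b}\int_{\M_+}|f||\nabla f|\,d\pi,
\]
and Young's inequality completes the proof.
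\end{proof}

\begin{proof}[Proof of Proposition \ref{poincare}]
If $f$ is even, then $\Var_\pi f\leq2\int_{\M_+}(f-\bar f)^2d\pi$, because $c_1\geq0$. Apply Lemma \ref{slab} to $f-\bar f$, and then Lemma \ref{bulk}.
\end{proof}

\section{The Hessian Estimate on Stiefel Manifolds}\label{app:stiefel}

\begin{proof}[Proof of \eqref{stiefelhess}]
Let $k=n-p\geq2$, $Q=I-XX^T$ and $\Phi=\sym(F^TX)$. A tangent vector $G$ is the sum of a horizontal part $QG$ and a vertical part $X\Omega$, with $\Omega$ skew-symmetric. We split gradients accordingly as $\nabla=\nabla^{\mathrm h}+\nabla^{\mathrm v}$. The second fundamental form is $\mathrm{II}(\xi,G)=-X\sym(\xi^TG)$, so $\nabla^2U(G,G)=\tr(\Phi G^TG)$. Summing over an orthonormal basis $\xi$ of the tangent space, we have
\begin{equation}\label{second}
\sum_\xi\xi^T\xi=\Big(k+\frac{p-1}2\Big)I,\qquad\sum_\xi|\mathrm{II}(\xi,G)|^2\leq\frac{p+1}2|G|^2,
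\end{equation}
with equality for horizontal $G$. By the Gauss equation $\Ric(G,G)\geq(k-1)|G|^2$, again with equality for horizontal $G$.

Let $h:\mathbb V_{n,p}\to\R^p$ be smooth. We apply the vector field form of Bochner's formula,
\[
\int(\dv_\pi Z)^2\,d\pi=\int\left[\tr\big((\nabla Z)^2\big)+(\Ric+\nabla^2U)(Z,Z)\right]d\pi,
\]
to $Z=Qeh^T$, and sum over an orthonormal basis $e$ of $\R^n$. The integrands are quadratic in $e$, so at each point their sums may be evaluated in a basis adapted to $X$.

If $e=Xe_j$, then $Z=0$ at that point and $\nabla_\xi Z=-Q\xi e_jh^T$. These $p$ vectors contribute $k^2|h|^2$ to the left integrand and $k|h|^2$ to the right one.

If $X^Te=0$, then $\nabla Z=T_1+T_2$, where
\[
T_1\xi=e(\partial_\xi h)^T,\qquad T_2\xi=-X\skw(\xi^Teh^T).
\]
The map $T_2$ has vertical range and vanishes on vertical vectors, so $T_2^2=0$. We have $\tr T_1^2=\sum_{i,j}\partial_{ee_i^T}h_j\,\partial_{ee_j^T}h_i$, and the sum of this over the $k$ vectors $e$ is at most $|\nabla^{\mathrm h}h|^2$. Since $\sum_j|\skw(e_jh^T)|^2=\frac{p-1}2|h|^2$,
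\[
2\tr(T_1T_2)=-2\sum_j\partial_{X\skw(e_jh^T)}h_j\leq\tfrac12|\nabla^{\mathrm v}h|^2+(p-1)|h|^2 .
\]
The curvature term for each such $e$ is $(k-1)|h|^2+h^T\Phi h$. We discard the nonnegative contribution of these $e$ to the left side and divide by $k\geq2$. The result is
\begin{equation}\label{formbound}
\int h^T\Phi h\,d\pi\geq-\tfrac12\|\nabla h\|^2-(p-1)\|h\|^2 .
\end{equation}

Now sum \eqref{formbound} over the $n$ rows $h$ of the matrix $\nabla u$. The left sides add up to $\int\nabla^2U(\nabla u,\nabla u)\,d\pi$. By \eqref{second}, the terms $|\nabla h|^2$ add up to at most $|\nabla^2u|^2+\frac{p+1}2|\nabla u|^2$. Hence \eqref{bochner} gives
\[
\|Lu\|^2\geq\tfrac12\|\nabla^2u\|^2+\Big(k-1-\frac{p+1}4-(p-1)\Big)\|\nabla u\|^2 .
\]
The last coefficient equals $n-(9p+1)/4$, which is at least $n/6$ when $n\geq3p$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ag} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
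\bibitem{BR} N. Bou-Rabee, Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo, arXiv:2611.32322.
\bibitem{BS} N. Bou-Rabee, J. M. Sanz-Serna, Randomized Hamiltonian Monte Carlo, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{BG} S. Byrne, M. Girolami, Geodesic Monte Carlo on embedded manifolds, \emph{Scand. J. Stat.} 40 (2013).
\bibitem{CMO} P. Chen, J. Magniez, E. M. Ouhabaz, The Hodge--de Rham Laplacian and $L^p$-boundedness of Riesz transforms on non-compact manifolds, \emph{Nonlinear Anal.} 125 (2015).
\bibitem{DMS} J. Dolbeault, C. Mouhot, C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, \emph{Trans. Amer. Math. Soc.} 367 (2015).
\bibitem{EL} A. Eberle, F. L\"orler, Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary, arXiv:2412.16710.
\bibitem{GLLR} R. Ge, H. Lee, J. Lu, A. Risteski, Efficient sampling from the Bingham distribution, arXiv:2010.00137.
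\bibitem{GGY} R. Gheissari, C. Grant, T. Yu, Mixing times of Langevin dynamics for spiked matrix models, arXiv:2604.20008.
\bibitem{Ji} M. Jiang, Mixing of geodesic walk Metropolis on Riemannian manifolds, arXiv:2612.42045.
\bibitem{KW} A. Kume, A. T. A. Wood, Saddlepoint approximations for the Bingham and Fisher--Bingham normalising constants, \emph{Biometrika} 92 (2005).
\bibitem{LW} J. Lu, L. Wang, On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms, \emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{MS} O. Mangoubi, A. Smith, Rapid mixing of geodesic walks on manifolds with positive curvature, \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{MSWW} S. Mitra, V. Srinivasan, X. Wang, A. Wibisono, Accelerated mixing time of randomized Hamiltonian Monte Carlo, arXiv:2607.12902.
\bibitem{MW} P. Monmarch\'e, L. Wang, On the entropic convergence for piecewise deterministic samplers: speedup and obstruction, arXiv:2606.26086.
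\bibitem{Po} S. Power, A complexity bound for the Kent--Ganeiber--Mardia sampler for the Bingham distribution, arXiv:2608.20475.
\bibitem{WPL} P. A. Whalley, D. Paulin, B. Leimkuhler, Randomized time Riemannian manifold Hamiltonian Monte Carlo, arXiv:2206.04554.
\end{thebibliography}

\end{document}
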